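\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pth}{\mathfrak{p}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dv}{div}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}

\title{The invariant distribution of pre-computing MCMC\\ for Gibbs random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The pre-computing Metropolis algorithm of \citet{BFM} simulates a Gibbs random field $n$ times at each point of a grid of spacing $\eps$, and estimates ratios of normalising constants by products along grid paths. The same draws serve at every iteration, so the chain converges to a random distribution. We ask how far this distribution is from the posterior, and whether the choice of path matters. We prove upper and lower bounds that match up to constants. All shortest paths give ratio estimators with the same order of variance, but the bias of the chain is governed by the overlap between the paths of different moves. With two parameters and a fixed proposal, it is of order $\sqrt{\eps/n}$ if paths follow one axis at a time, and $\eps\sqrt{\log(1/\eps)/n}$ if they follow straight lines. Straight lines are optimal in every dimension, and one draw per grid point suffices for consistency. If opposite moves use reciprocal estimates, the optimal rate does not depend on the proposal scale, however slowly the chain mixes. In that case we also prove a central limit theorem for posterior expectations in one and two dimensions.
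\end{abstract}

\section{Introduction}

This paper concerns Bayesian inference for Gibbs random fields (GRFs), such as the autologistic and exponential random graph models, whose likelihood contains an intractable normalising constant $Z(\theta)$. The exchange algorithm \citep{Murray} avoids this constant at the price of a new simulation per iteration. \citet{BFM} moved all simulation offline. They store $n$ draws at each point of a grid of spacing $\eps$. Their Full Path estimator of $Z(\theta)/Z(\theta')$ multiplies importance sampling estimates along a grid path from $\theta$ to $\theta'$, and is plugged into the Metropolis-Hastings (MH) acceptance ratio. Two features set this apart from the usual noisy MCMC algorithms:
\begin{itemize}
\item the noise is \textit{frozen}: a move incurs the same error each time it is proposed;
\item the noise is \textit{path dependent}: with $d\ge2$ parameters, the estimates around a loop need not multiply to one, so the chain is in general not reversible.
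\end{itemize}
The invariant distribution $\bar\pi$ is therefore random and has no explicit form. How far is it from the posterior $\pi$, and which paths should one use?

Existing theory gives upper bounds that do not see the shape of the path. For proposals of range $\sigma=k\eps$, \citet{BFM} obtain a bound of order $\sqrt{k/n}+\sqrt\eps$, multiplied by a mixing constant. At fixed $\sigma$ this is never smaller than order $n^{-1/4}$, and it diverges if the grid is refined with $n$ fixed. General perturbation results \citep{Mitrophanov,Alquier,RS} multiply the error of one step, which here is of order $\sqrt{\sigma\eps/n}$, by a mixing time, which is at least of order $\sigma^{-2}$. For certain Gibbs samplers the mixing time can essentially be replaced by its square root \citep{LLS,LSZ}. Even a bound of that form would only give $(nk)^{-1/2}$ here. \citet{Bazahica}, who study a related grid method, note that the grid size needed for accurate inference is unclear.

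We determine the order of the bias for all translation invariant rules that assign the same shortest path to opposite moves. For two natural rules, $\E\|\bar\pi-\pi\|_\TV$ has the following order at fixed $\sigma\le 1/4$ and small $\eps$.
\begin{center}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\ge3$\\\hline
one axis at a time & $\sqrt{\eps/n}$ & $\sqrt{\eps/n}$ & $\sqrt{\eps/n}$\\
straight line (optimal) & $\sqrt{\eps/n}$ & $\eps\sqrt{\log(1/\eps)/n}$ & $\eps/\sqrt n$
\end{tabular}
\end{center}
With straight paths and $d\ge2$, the chain is far more accurate than the ratios it uses. The moves proposed from a given state fan out over different grid points, and the chain averages their errors.

The closest related work is on direct estimation of normalising constants. For $d=1$, the rate $\sqrt{\eps/n}$ is the familiar one of path sampling \citep{GM}. That an invariant distribution can pool noisy comparisons is the idea behind Rank Centrality \citep{NOS} and the eigenvector method for umbrella sampling \citep{EMUS}. \citet{PSW} prove that a functional version of the latter is consistent on dense grids with a fixed number of draws per point. \citet{Micaletto} bounds the error of the multistate Bennett estimator through effective resistances, and similar quantities appear below. These works treat other estimators, and do not cover a Metropolis chain whose errors are correlated through shared paths.

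Section~\ref{sec:alg} defines the algorithms. Section~\ref{sec:theory} states the bounds and the limit theorem, and Section~\ref{sec:results} applies them to particular path rules. We end with limitations and open problems. The propositions are proved in the Appendix.

\section{Full Path Metropolis algorithms}\label{sec:alg}

\subsection{Preliminary notation}
The likelihood is $f(y|\theta)=\exp\{\theta\T s(y)\}/Z(\theta)$, with $y$ in a finite set and $\theta\in\Theta=[0,1]^d$. An affine change of parameter reduces any parallelepiped to this case. We write $p$ for the prior density, $\pi$ for the posterior and its density, and $\Sigma(\theta)$ for the covariance of $s(X)$ when $X\sim f(\cdot|\theta)$. Given a proposal density $h$, the exact MH algorithm accepts with probability
\[
\alpha(\theta,\theta')=1\wedge a(\theta,\theta'),\qquad
a(\theta,\theta')=\frac{e^{{\theta'}\T s(y)}p(\theta')h(\theta|\theta')}{e^{\theta\T s(y)}p(\theta)h(\theta'|\theta)}\times\frac{Z(\theta)}{Z(\theta')}.
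\]
Proposals outside $\Theta$ are rejected.

\subsection{Pre-computation step}
Let $1/\eps$ be an integer and divide $\Theta$ into cubic cells of side $\eps$. The grid consists of their centres, and $[\theta]$ is the centre of the cell containing $\theta$. At each grid point $v$ we draw $X_v^1,\dots,X_v^n\sim f(\cdot|v)$, all independently. We call these $N=n\eps^{-d}$ draws the \textit{table}; $\E$ denotes expectation over the table. The ratio $Z(x)/Z(v)$ has the unbiased estimator
\[
\hat Z_v(x)=\frac1n\sum_{i=1}^n\exp\{(x-v)\T s(X_v^i)\}.
\]

\subsection{Path rules and estimators of the ratio of normalising constants}
A \textit{path rule} assigns to each $z\in\mathbb Z^d$ a shortest nearest-neighbour path $\gamma_z$ from $0$ to $z$, in such a way that $z+\gamma_{-z}$ is $\gamma_z$ run backwards. A move from $\theta$ to $\theta'$ uses the path
\[
\pth(\theta,\theta')=(v_0,\dots,v_L)=[\theta]+\eps\gamma_z,\qquad z=([\theta']-[\theta])/\eps,
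\]
and a \textit{pivot} $v_j$, where $j\in\{0,\dots,L\}$ depends only on $z$. With $v_{-1}=\theta$ and $v_{L+1}=\theta'$, the Full Path estimator of $Z(\theta)/Z(\theta')$ is
\begin{equation}\label{eq:rho}
\rho(\theta,\theta')=\prod_{i=0}^{j}\hat Z_{v_i}(v_{i-1})\bigg/\prod_{i=j}^{L}\hat Z_{v_i}(v_{i+1}).
\end{equation}
\citet{BFM} take $j=L$, and also consider a pivot in the middle of the path. We say that pivots are \textit{shared} if opposite moves use the same grid point as pivot. This costs nothing to arrange, and gives $\rho(\theta',\theta)=1/\rho(\theta,\theta')$.

The pre-computing chain has acceptance probability
\[
\bar\alpha=1\wedge ae^{\xi},\qquad \xi(\theta,\theta')=\log\rho(\theta,\theta')-\log\{Z(\theta)/Z(\theta')\}.
\]
We denote its kernel, for a given table, by $\bar P$.

\section{Asymptotic analysis of the invariant distribution}\label{sec:theory}

Let $\sigma=k\eps\le1$, with $k$ a positive integer. Throughout we assume that, for a constant $B$:
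\begin{itemize}
\item \textbf{(A1)} $|s|\le B$, and on $\Theta$ we have $\Sigma(\theta)\succeq B^{-1}\mathrm{Id}$ and $B^{-1}\le p(\theta)\le B$.
\item \textbf{(A2)} $B^{-1}\le\sigma^dh(\theta'|\theta)\le B$ if $|\theta-\theta'|_\infty\le\sigma$, and $h(\theta'|\theta)=0$ otherwise.
\end{itemize}
The conditions on $s$ and $\Sigma$ hold, for some $B$, in every identifiable GRF. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $B$ unless stated otherwise. In particular they do not depend on $n$, $\eps$, $\sigma$ or the path rule. Note that $\pi\asymp1$.

\subsection{Metropolis-Hastings with frozen noise}
The function $c(\theta,\theta')=\pi(\theta)h(\theta'|\theta)\alpha(\theta,\theta')$ is symmetric, and $c\asymp\sigma^{-d}\one\{|\theta-\theta'|_\infty\le\sigma\}$. For $g_1,g_2$ on $\Theta^2$ and $\varphi,\psi$ on $\Theta$, put
\[
\langle g_1,g_2\rangle_c=\iint c\,g_1g_2,\qquad D\varphi(\theta,\theta')=\varphi(\theta)-\varphi(\theta'),\qquad \cE(\varphi,\psi)=\tfrac12\langle D\varphi,D\psi\rangle_c .
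\]
We write $\|\cdot\|_c$ for the associated norm, $\cE(\varphi)=\cE(\varphi,\varphi)$, and $\|\cdot\|_1,\|\cdot\|_2$ for Lebesgue norms on $\Theta$. The product $\varphi g$ means $\varphi(\theta)g(\theta,\theta')$.

Let $\beta=\bar\alpha/\alpha-1$. Since $\langle1,D\varphi\rangle_c=0$, a density $\bar\pi=\pi(1+u)$ with $u\in L^2$ is invariant exactly when
\begin{equation}\label{eq:stat}
\cE(u,\varphi)+\langle\beta+u\beta,D\varphi\rangle_c=0\quad\text{for all }\varphi\in L^2.
\end{equation}
Dropping the term $u\beta$ defines the \textit{linear response} $u_1$:
\begin{equation}\label{eq:lin}
\pi(u_1)=0,\qquad\cE(u_1,\varphi)+\langle\beta,D\varphi\rangle_c=0\quad\text{for all }\varphi\in L^2.
\end{equation}
Our first result is deterministic and applies to any acceptance probability $\bar\alpha$.

\begin{prop}\label{prop:lin}
Suppose that $|\log(\bar\alpha/\alpha)|\le\kappa\sigma$. Then $\bar P$ is uniformly ergodic, its invariant distribution $\bar\pi=\pi(1+u)$ has a bounded density, and
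\[
\|u-u_1\|_2\lesssim\sigma^{-1}\|u_1\beta\|_c,\qquad\|u\|_2\asymp\|u_1\|_2,
\]
with constants that also depend on $\kappa$.
\end{prop}

The spectral gap of the exact chain is of order $\sigma^2$. Proposition~\ref{prop:lin} thus allows errors as large as any fixed multiple of the square root of the gap. The Full Path chain satisfies its hypothesis with $\kappa\lesssim1$ for every table, even when $n=1$.

\subsection{Bias of the Full Path algorithm}
Let $U$ be uniform on $\{-k,\dots,k\}^d$. The \textit{overlap} of a path rule is
\[
I=\sum_{w\in\mathbb Z^d}\lambda_w^2,\qquad\lambda_w=\Pb(w\in\gamma_U).
\]
It is the mean number of points common to two independent copies of $\gamma_U$, so $1\le I\le dk+1$. Define
\[
\delta=\eps\sqrt{\frac{I+\Gamma}{n}},\qquad
\Gamma=\begin{cases}1/\eps,&d=1,\\ \log(e/\sigma),&d=2,\\ k^{2-d},&d\ge3.\end{cases}
\]

\begin{prop}\label{prop:main}
There is a constant $k_0=k_0(d,B)$ such that the following holds for every path rule and every $n\ge1$.
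\begin{enumerate}
\item[(i)] With shared pivots, $\E\|u\|_2^2\lesssim\delta^2$. In particular $\E\|\bar\pi-\pi\|_\TV\lesssim\delta$.
\item[(ii)] With shared pivots, $k\ge k_0$ and $\sigma\le1/4$, we have $\E\|\bar\pi-\pi\|_\TV\gtrsim\delta$.
\item[(iii)] With arbitrary pivots, including $j=L$, (i) and (ii) remain true for $\sigma\ge\sigma_0>0$, with implied constants that also depend on $\sigma_0$.
\end{enumerate}
\end{prop}

The term $I$ comes from the moves into and out of a given state. The term $\Gamma$ comes from errors made elsewhere and carried to that state by the chain. It is an effective resistance between the scales $\sigma$ and $1$.

\subsection{Posterior expectations}
Integration against a fixed function averages the errors further, and the path rule drops out.

\begin{prop}\label{prop:clt}
Consider any path rule with shared pivots, and let $\varphi\in L^2$.
\begin{enumerate}
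\item[(i)] We have
\[
\E\{\bar\pi(\varphi)-\pi(\varphi)\}^2\lesssim\|\varphi\|_2^2\left\{\frac1N+\frac{\eps^2}{n^2}\left(1+\frac\Gamma k\right)\right\}.
\]
\item[(ii)] Fix the model and the data, with $d\le2$ and $p\in C^1(\Theta)$, and let $h(\cdot|\theta)$ be uniform on $\theta+[-\sigma,\sigma]^d$. Let $\sigma\to0$ and $n\to\infty$, with $nk/\log(1/\sigma)\to\infty$ if $d=2$. Then
\[
\sqrt N\{\bar\pi(\varphi)-\pi(\varphi)\}\Rightarrow\mathcal N\left(0,\int_\Theta\pi^2\,\nabla\psi\T\Sigma\,\nabla\psi\dd\theta\right),
\]
where $\psi\in H^1$ is the weak solution of $-\dv(\pi\nabla\psi)=\pi\{\varphi-\pi(\varphi)\}$ with zero normal derivative on $\partial\Theta$.
\end{enumerate}
\end{prop}

As a process indexed by $\varphi$, the limit in (ii) is a version of the Gaussian free field with variable coefficients. This agrees with the logarithm that appears for $d=2$ in Proposition~\ref{prop:main}.

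\section{Results for particular path rules}\label{sec:results}

Call a rule \textit{straight} if every point of $\gamma_z$ is within sup-distance $1$ of the segment $[0,z]$. Rounding $tz$ for $0\le t\le1$, and ordering simultaneous jumps arbitrarily, gives such a path. Call a rule \textit{axial} if every $\gamma_z$ makes all its steps along one axis before turning to another. Both properties survive reversal, so it is enough to choose $\gamma_z$ for one of each pair $\pm z$. Put
\[
\delta_*^2=\eps/n\quad(d=1),\qquad \delta_*^2=\eps^2\log(e/\eps)/n\quad(d=2),\qquad \delta_*^2=\eps^2/n\quad(d\ge3).
\]

\begin{cor}\label{cor:rules}
Every path rule satisfies $\delta_*\lesssim\delta\lesssim\sqrt{\eps/n}$. Straight rules satisfy $\delta\asymp\delta_*$, whatever the value of $\sigma$. Axial rules satisfy $\delta^2\asymp\delta_*^2+\sigma\eps/n$.
\end{cor}

\begin{proof}
The counting arguments are those used for flows on $\mathbb Z^d$; see \citet[Chapter~2]{LP}. Let $I_*=\sum_{r=1}^kr^{1-d}$, and note that $\eps^2(I_*+\Gamma)/n\asymp\delta_*^2$.

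Each coordinate of $U$ has modulus at least $k/2$ with probability at least $1/2$. For $1\le r\le k/2$, the $O(r^{d-1})$ points with $|w|_1=r$ therefore satisfy $\sum\lambda_w\ge1/2$. By Cauchy--Schwarz and $I\ge1$, every rule has $I\gtrsim I_*$. Also $I+\Gamma\lesssim1/\eps$.

For a straight rule, if $w\in\gamma_z$ and $2\le r=|w|_\infty\le k$, then $z=|z|_\infty w/r+O(k/r)$. This leaves $O((k/r)^{d-1})$ choices of $z$ for each value of $|z|_\infty\le k$. Hence $\lambda_w\lesssim r^{1-d}$ and $I\lesssim I_*$.

For an axial rule, with probability at least $2^{-d}$ the path $\gamma_U$ starts with at least $k/2$ steps along one of the $2d$ half-axes. So $\lambda_w\ge2^{-d}/(2d)$ for at least $k/2$ points, and $I\asymp k$.
\end{proof}

\begin{exa}
Consider a two-parameter model, such as the autologistic model or the edge-triangle random graph model. Fix $n\ge1$ and the order of magnitude of $\sigma\le1/4$, and use any pivots. As $\eta\to0$, refining the grid until the expected bias is $\eta$ takes $N\asymp\eta^{-2}\log(1/\eta)$ simulations with a straight rule, and $N\asymp\eta^{-4}/n$ with an axial rule. Yet the two rules use paths of the same length, and by \eqref{eq:var} below their ratio estimators have variances of the same order.
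\end{exa}

\citet{BFM} advise increasing $n$ with the variance of the proposal. The term $\sigma\eps/n$ supports this advice for axial rules. For straight rules with shared pivots, no such increase is needed.

\section{Conclusion}

We have found the order of the bias of the Full Path chain, and two practical points follow:
\begin{itemize}
\item The variance of the ratio estimator does not determine the accuracy of the chain. Paths should be chosen to overlap as little as possible, and straight paths achieve this up to a constant.
\item Refining the grid removes the bias even when $n=1$. With shared pivots, this holds uniformly in the proposal scale.
\end{itemize}

The results have several limits. The constants depend on $d$ and on $B$, which grows with the size of the graph. The proposals have bounded range. The lower bounds need $k\ge k_0$ and $\sigma\le1/4$, and they concern Full Path chains only. Indeed, with constants depending on $B$, importance sampling from a single point already attains the rate $N^{-1/2}$. Sharp dependence on the graph size, especially near a phase transition, remains open. So does the behaviour of unshared pivots as $\sigma\to0$.

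\appendix
\section*{Appendix}

For a random variable $Y$, write $\|Y\|_{(q)}=(\E|Y|^q)^{1/q}$. For $g$ on $\Theta^2$, write $\check g(\theta,\theta')=g(\theta',\theta)$. Set
\[
A=\beta-\check\beta,\qquad F(\theta)=\int c(\theta,\theta')A(\theta,\theta')\dd\theta',\qquad m(\theta)=\int c(\theta,\theta')\dd\theta'\asymp1,
\]
so that $\langle\beta,D\varphi\rangle_c=\frac12\langle A,D\varphi\rangle_c=\int F\varphi$. We use the following standard facts \citep{BLM,CGS}.
\begin{itemize}
\item Let $S$ be a function of independent variables. If changing the $i$th variable changes $S$ by at most $c_i$, then $\|S-\E S\|_{(4)}^2\lesssim\sum c_i^2$ (bounded differences). If $\tilde S_i$ is obtained by resampling that variable, then $\var S\le\sum\|S-\tilde S_i\|_{(2)}^2$ (Efron--Stein).
\item Let $S=\sum Y_i$, with the $Y_i$ independent and centred. Then $\|S\|_{(4)}^2\lesssim\sum\|Y_i\|^2_{(4)}$. The Kolmogorov distance from $S$ to $\mathcal N(0,\var S)$ is $O(\sum\E|Y_i|^3/(\var S)^{3/2})$, and the Wasserstein-1 distance is $O(\sum\E|Y_i|^3/\var S)$ (Berry--Esseen).
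\end{itemize}

\paragraph{Stability of the invariant distribution}
Proposition~\ref{prop:lin} rests on two lemmas.

\begin{lemma}\label{lem:poinc}
Let $Q\subset\Theta$ be a cube of side $R\ge\sigma/4$. Let $\varphi_Q$ be the average of $\varphi$ on $Q$, and let $\cE_Q$ be $\cE$ with both variables restricted to $Q$. Then
\[
\int_Q(\varphi-\varphi_Q)^2\lesssim(R/\sigma)^2\cE_Q(\varphi).
\]
Hence $|\nu(\varphi)-\nu'(\varphi)|^2\lesssim R^{2-d}\sigma^{-2}\cE_Q(\varphi)$ for probability densities $\nu,\nu'\lesssim R^{-d}$ on $Q$.
\end{lemma}

\begin{proof}
Let $j=\lceil R/\sigma\rceil$ and $\theta_i=\theta+(i/j)(\theta'-\theta)$. Then $D\varphi(\theta,\theta')^2\le j\sum_{i<j}D\varphi(\theta_i,\theta_{i+1})^2$. The linear map $(\theta,\theta')\mapsto(\theta_i,\theta_{i+1})$ has Jacobian $j^{-d}$, and sends $Q^2$ to pairs in $Q^2$ at sup-distance at most $\sigma$. So $\iint_{Q^2}(D\varphi)^2\lesssim j^{2+d}\sigma^d\cE_Q(\varphi)$. Dividing by $2R^d$ gives the first claim, and Cauchy--Schwarz gives the second.
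\end{proof}

Taking $Q=\Theta$ shows that $\cE$ is a Hilbert inner product on $L^2$ modulo constants. Thus \eqref{eq:lin} has a unique solution. The next proof adapts the logarithmic estimate for non-coercive elliptic equations; see \citet{Droniou}.

\begin{lemma}\label{lem:stab}
Let $|\log(1+\beta)|\le\kappa\sigma$. Suppose that $r\in L^2$, $\pi(r)=0$, and $\cE(r,\varphi)+\langle r\beta+g,D\varphi\rangle_c=0$ for all $\varphi\in L^2$. Then $\|r\|_2\lesssim\|g\|_c/\sigma$, with a constant that also depends on $\kappa$.
\end{lemma}

\begin{proof}
Fix $t>\|g\|_c/\sigma$. We first show that
\begin{equation}\label{eq:L2L1}
\|r\|_2\lesssim\|r\|_1+t.
\end{equation}
Taking $\varphi=r$ gives $\cE(r)^{1/2}\lesssim\sigma(\|r\|_2+t)$. For $j\le1/\sigma$, apply Lemma~\ref{lem:poinc} to a partition of $\Theta$ into cubes of side $1/j$. This gives
\[
\|r\|_2\le j^{d/2}\|r\|_1+Cj^{-1}(\|r\|_2+t).
\]
With $j=\lceil2C\rceil$ we obtain \eqref{eq:L2L1} when $\sigma\le1/\lceil2C\rceil$. For larger $\sigma$ we have $c\lesssim1$, and \eqref{eq:L2L1} follows from the pointwise form of the equation,
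\[
r(\theta)\int c\,(1+\beta)\dd\theta'=\int c\,\{r(\theta')(1+\check\beta)+\check g-g\}\dd\theta'.
\]

It remains to show that $\|r\|_1\lesssim t$. By scaling we may assume $\|r\|_1=1$ and $t\le1$, so that $\|r\|_2\lesssim1$. Since $\pi(r)=0$, the positive and negative parts of $r$ both have integral at least some $c_1\asymp1$. By Cauchy--Schwarz, the sets $\{r<0\}$ and $\{r>c_1/2\}$ both have measure $\gtrsim1$.

Put $V=t+r_+(\theta)$, $V'=t+r_+(\theta')$ and $\Delta=|V-V'|/\sqrt{VV'}$. Take $\varphi=-1/(t+r_+)$. By symmetry of $c$, the equation reads
\[
\iint_{r(\theta)>r(\theta')}c\,\{r(\theta)(1+\beta)-r(\theta')(1+\check\beta)+g-\check g\}\,D\varphi=0.
\]
On this domain $D\varphi=(V-V')/(VV')\ge0$, and $D\varphi=0$ unless $r(\theta)>0$. When $r(\theta)>0$,
\[
r(\theta)(1+\beta)-r(\theta')(1+\check\beta)\ge(V-V')(1+\beta)+r_+(\theta')(\beta-\check\beta)\ge e^{-\kappa}(V-V')-C\sigma V'.
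\]
Moreover $(V-V')D\varphi=\Delta^2$, $V'D\varphi\le\Delta$ and $D\varphi\le\Delta/t$. Therefore
\[
\|\Delta\|_c^2\lesssim(\sigma+\|g\|_c/t)\|\Delta\|_c\lesssim\sigma\|\Delta\|_c .
\]
Since $|\log V-\log V'|\le\Delta$, we obtain $\cE(\log(t+r_+))\lesssim\sigma^2$. By Lemma~\ref{lem:poinc}, $\log(t+r_+)$ has variance $O(1)$ under Lebesgue measure. Its values on the two sets above differ by at least $\log\{1+c_1/(2t)\}$. This quantity is therefore $O(1)$, so $t\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
We have $h\bar\alpha\asymp\sigma^{-d}\one\{|\theta-\theta'|_\infty\le\sigma\}$. Some power of $\bar P$ thus dominates a multiple of Lebesgue measure, uniformly in the starting point, which gives uniform ergodicity. The probability of accepting is bounded below and accepted moves have a bounded density, so $\bar\pi$ has a bounded density.

Subtracting \eqref{eq:lin} from \eqref{eq:stat} shows that $r=u-u_1$ satisfies the equation of Lemma~\ref{lem:stab} with $g=u_1\beta$. Hence $\|r\|_2\lesssim\|u_1\beta\|_c/\sigma\lesssim\|u_1\|_2$. The same subtraction with $\varphi=r$ gives $\cE(r)=-\langle u\beta,Dr\rangle_c$, so $\|r\|_2\lesssim\|u\|_2$ by Lemma~\ref{lem:poinc}.
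\end{proof}

\paragraph{Error of a single move}
Consider a move with $|\theta-\theta'|_\infty\le\sigma$. Its path has length $L\le dk\le d/\eps$. Let $W_v=n^{-1}\sum_is(X_v^i)-\E s(X_v^1)$, and define
\begin{equation}\label{eq:t}
t_{v_i}=(v_{i-1}-v_i)\one\{i\le j\}+(v_i-v_{i+1})\one\{i\ge j\},\qquad0\le i\le L,
\end{equation}
with $t_v=0$ off the path. Each increment $v_{i-1}-v_i$, $0\le i\le L+1$, is assigned to exactly one of its endpoints, and $\sum_vt_v=\theta-\theta'$.

For $|x-v|\lesssim\eps$ we have $\hat Z_v(x)Z(v)/Z(x)=1+\bar Y$. Here $\bar Y$ is a mean of $n$ independent centred variables of the form $(x-v)\T\{s(X)-\E s(X)\}+O(\eps^2)$, and $1+\bar Y\asymp1$. Take logarithms in \eqref{eq:rho} and use $\log(1+\bar Y)=\bar Y+O(\bar Y^2)$. We find $\xi=\sum_{v\in\pth}\xi_v$, where $\xi_v$ depends only on the draws at $v$, and
\begin{equation}\label{eq:xiv}
|\xi_v|\lesssim\eps,\qquad|\E\xi_v|\lesssim\eps^2/n,\qquad\|\xi_v-t_v\T W_v\|_{(4)}\lesssim\eps^2/\sqrt n.
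\end{equation}
If one draw $X$ at $v$ is replaced by $\tilde X$, the new value $\tilde\xi_v$ satisfies
\begin{equation}\label{eq:swap}
\xi_v-\tilde\xi_v=t_v\T\{s(X)-s(\tilde X)\}/n+O(\eps^2/n)=O(\eps/n).
\end{equation}
With $\ell=\log a(\theta,\theta')$ and $\eta_\ell(x)=\min(0,\ell+x)-\min(0,\ell)$, we have
\[
1+\beta=e^{\eta_\ell(\xi)},\qquad 1+\check\beta=e^{\eta_{-\ell}(\check\xi)},\qquad \eta_\ell(x)-\eta_{-\ell}(-x)=x.
\]
As $\eta_\ell$ is 1-Lipschitz and vanishes at $0$, it follows from \eqref{eq:xiv} that
\begin{equation}\label{eq:beta}
|\log(1+\beta)|\le|\xi|\lesssim\sigma,\qquad\|\beta\|_{(4)}\lesssim\|\xi\|_{(4)}\lesssim\eps\sqrt{(L+1)/n}\lesssim\sqrt{\sigma\eps/n}.
\end{equation}
With shared pivots $\check\xi=-\xi$, so
\begin{equation}\label{eq:H}
A=H(\xi),\qquad H(x)=e^{\eta_\ell(x)}-e^{\eta_{-\ell}(-x)},\qquad H(0)=0,\qquad H'(x)=1+O(|x|),
\end{equation}
the last relation holding for almost every $x=O(1)$.

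For vectors $b=(b_v)$ indexed by the grid, let $T_b=\sqrt n\sum_vb_v\T\Sigma(v)^{-1}W_v$. This variable is centred, and $\|T_b\|_{(4)}^2\lesssim\sum_v|b_v|^2$.

\begin{lemma}\label{lem:move}
(a) With shared pivots, $|\E A|\lesssim\sigma\eps/n$. With arbitrary pivots, $|\E A|\lesssim\eps/\sqrt n$.

(b) For each move there is a convex combination $(\tau_v)$ of two families of the form \eqref{eq:t}, possibly with different pivots, such that for all $b$,
\[
\sqrt n\cov(A,T_b)=\sum_{v\in\pth}\tau_v\T b_v+O\bigg(\frac{\eps}{\sqrt{L+1}}\sum_{v\in\pth}|b_v|\bigg).
\]
\end{lemma}

\begin{proof}
The first claim of (a) follows from $A=\xi+O(\xi^2)$, \eqref{eq:xiv} and \eqref{eq:beta}. Next, let $\tilde\beta$ be obtained by replacing $X=X_v^1$ with an independent copy $\tilde X$. By exchangeability,
\begin{equation}\label{eq:exch}
\cov(\beta,W_v)=\cov(\beta,s(X))=\tfrac12\E[(\beta-\tilde\beta)\{s(X)-s(\tilde X)\}],
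\end{equation}
which is $O(\eps/n)$ by \eqref{eq:swap}, and zero if $v\notin\pth$. Together with \eqref{eq:beta}, this proves the lemma for bounded $L$. We may therefore assume that $L$ exceeds a large constant.

Put $\varsigma^2=n^{-1}\sum_{i=1}^L(v_i-v_{i-1})\T\Sigma\big(\frac{v_i+v_{i-1}}2\big)(v_i-v_{i-1})$, which is the same for the reverse move. By \eqref{eq:xiv}, the Lipschitz continuity of $\Sigma$, and $L\eps\le d$,
\begin{equation}\label{eq:var}
\varsigma^2\asymp L\eps^2/n,\qquad\var\xi=\varsigma^2+O(\eps^2/n),\qquad\E\xi=O(\eps/n).
\end{equation}
The same holds for $\check\xi$ and for each $\xi-\xi_v$. Each summand has third absolute central moment $O(\eps^3n^{-3/2})$.

By Berry--Esseen, $\xi$ and $-\check\xi$ are both within Wasserstein distance $O(\eps/\sqrt n)$ of $G\sim\mathcal N(0,\varsigma^2)$. Since $A=\eta_\ell(\xi)-\eta_{-\ell}(\check\xi)+O(\xi^2+\check\xi^2)$, we get
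\[
\E A=\E\{\eta_\ell(G)-\eta_{-\ell}(-G)\}+O(\eps/\sqrt n)=\E G+O(\eps/\sqrt n),
\]
which completes (a).

For (b), let $q=\Pb(G<-\ell)$. The derivative of $e^{\eta_\ell}$ at $x=O(1)$ is $\one\{x<-\ell\}+O(|x|)$. For deterministic $x=O(\eps)$ we have $\E|\xi-\xi_v+x|\lesssim\eps\sqrt L\lesssim L^{-1/2}$. Berry--Esseen in Kolmogorov distance then gives
\[
\E(e^{\eta_\ell})'(\xi-\xi_v+x)=q+O\big(L^{-1/2}(1+|x|\sqrt n/\eps)\big).
\]
Condition on $\tilde X$ and on the draws at $v$, and integrate over $x$ from $\tilde\xi_v$ to $\xi_v$. The conditional mean of $\beta-\tilde\beta$ is
\[
(\xi_v-\tilde\xi_v)\Big[q+O\big(L^{-1/2}\{1+(|\xi_v|+|\tilde\xi_v|)\sqrt n/\eps\}\big)\Big].
\]
Insert this in \eqref{eq:exch}, and use \eqref{eq:swap} and $\E|\xi_v|\lesssim\eps/\sqrt n$. We obtain
\[
n\cov(\beta,W_v)=q\,\Sigma(v)t_v+O(\eps L^{-1/2}).
\]
For the reverse move, $q$ is replaced by $\Pb(G<\ell)=1-q$. The vectors $-t_v(\theta',\theta)$ are given by \eqref{eq:t} with the pivot of the reverse move. So (b) holds with $\tau_v=q\,t_v(\theta,\theta')-(1-q)t_v(\theta',\theta)$.
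\end{proof}

\paragraph{Upper bound on the bias}
Let $\nu_\theta$ be the probability density $c(\theta,\cdot)/m(\theta)$.

\begin{lemma}\label{lem:green}
For every $\theta$ there is $G_\theta\in L^2$ such that $\cE(G_\theta,\varphi)=\nu_\theta(\varphi)-\pi(\varphi)$ for all $\varphi\in L^2$. It satisfies $\cE(G_\theta)\lesssim\sigma^{-2}\eps^{2-d}\Gamma$, and
\begin{equation}\label{eq:rep}
u_1(\theta)=-\frac1{m(\theta)}\int c(\theta,\theta')A(\theta,\theta')\dd\theta'-\tfrac12\langle A,DG_\theta\rangle_c .
\end{equation}
\end{lemma}

\begin{proof}
By reflection we may take $\theta\in[0,1/2]^d$. Choose $J\ge1$ with $\sigma/4<2^{-J}\le\sigma/2$, and let $\mu_i$ be uniform on $\theta+[2^{-i-1},2^{-i}]^d$. Apply Lemma~\ref{lem:poinc} to consecutive members of the sequence $\pi,\mu_1,\dots,\mu_J,\nu_\theta$. Use $\Theta$ for the first pair, $\theta+[2^{-i-2},2^{-i}]^d$ for $(\mu_i,\mu_{i+1})$, and a cube of side $\min(2\sigma,1)$ for the last pair. Each point lies in at most five of these cubes. So, by Cauchy--Schwarz,
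\[
|\nu_\theta(\varphi)-\pi(\varphi)|^2\lesssim\sigma^{-2}\sum_{i=0}^J2^{i(d-2)}\,\cE(\varphi)\lesssim\sigma^{-2}\eps^{2-d}\Gamma\,\cE(\varphi).
\]
The Riesz representation theorem gives $G_\theta$ and the bound. The pointwise form of \eqref{eq:lin} is $u_1(\theta)=-F(\theta)/m(\theta)+\nu_\theta(u_1)$, and $\nu_\theta(u_1)=\cE(G_\theta,u_1)=-\frac12\langle A,DG_\theta\rangle_c$.
\end{proof}

\begin{lemma}\label{lem:conc}
For arbitrary pivots, every deterministic $g$ and every $\theta$,
\[
\|\langle A-\E A,g\rangle_c\|_{(4)}\lesssim\frac{\sigma\|g\|_c}{\sqrt N},\qquad\|F(\theta)-\E F(\theta)\|_{(4)}\lesssim\eps\sqrt{\frac In},\qquad\|u_1(\theta)-\E u_1(\theta)\|_{(4)}\lesssim\delta.
\]
\end{lemma}

\begin{proof}
Fix a grid point $v$. For each of the $O(k^d)$ displacements $z$, there are $O(k)$ starting cells whose path contains $v$. Each pair of cells has $c$-mass $O(k^{-d}\eps^d)$. Hence
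\begin{equation}\label{eq:cong0}
\iint c\,\one\{v\in\pth\}\lesssim k\eps^d .
\end{equation}
Every path has $O(k)$ points, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cong}
\sum_v\Big(\iint c\,|g|\,\one\{v\in\pth\}\Big)^2\lesssim k^2\eps^d\|g\|_c^2 .
\end{equation}
By \eqref{eq:swap}, changing one draw at $v$ changes $A$ by $O(\eps/n)\one\{v\in\pth\}$. The bounded differences inequality and \eqref{eq:cong} yield the first claim, since $n(\eps/n)^2k^2\eps^d=\sigma^2/N$.

Changing one draw at $[\theta]+\eps w$ changes $F(\theta)$ by $O(\eps\lambda_w/n)$, which yields the second claim. The third follows from the first two and Lemma~\ref{lem:green}, because $\sigma^2N^{-1}\cE(G_\theta)\lesssim\eps^2\Gamma/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}, upper bounds]
Take expectations in \eqref{eq:lin}, then set $\varphi=\E u_1$. By Lemma~\ref{lem:poinc}, $\|\E u_1\|_2\lesssim\sigma^{-1}\sup|\E A|$. By Lemma~\ref{lem:move}(a), this is $O(\eps/n)=O(\delta)$ with shared pivots and $O(\delta/\sigma)$ in general. With Lemma~\ref{lem:conc} we get
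\[
\int\|u_1(\theta)\|_{(4)}^2\dd\theta\lesssim\delta^2
\]
with shared pivots, and the bound $\delta^2/\sigma^2$ in general. Proposition~\ref{prop:lin} applies by \eqref{eq:beta}, and gives $\|u\|_2\lesssim\|u_1\|_2$. This proves (i) and the upper bound in (iii).
\end{proof}

With shared pivots, Proposition~\ref{prop:lin} and \eqref{eq:beta} also give
\begin{equation}\label{eq:rem}
\E\|u-u_1\|_2^2\lesssim\sigma^{-2}\iint c\,\|u_1(\theta)\|_{(4)}^2\|\beta\|_{(4)}^2\lesssim\frac{\delta^2}{nk}.
\end{equation}

\paragraph{Lower bound on the bias}
We show that the error is correlated with a suitable linear statistic $T_b$. For any bounded nonconstant $S$, H\"older's inequality gives
\[
|\cov(S,T_b)|\le\|S-\E S\|_{(1)}^{1/2}\,\|S-\E S\|_{(2)}^{1/2}\,\|T_b\|_{(4)},
\]
and therefore
\begin{equation}\label{eq:holder}
\E|S|\gtrsim\frac{\cov(S,T_b)^2}{(\var S)^{1/2}\sum_v|b_v|^2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}, lower bounds]
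\textit{Step 1: the overlap term, for arbitrary pivots.} Let $\Theta_0$ be the set of $\theta\in[\sigma,1-\sigma]^d$ with $|\theta-[\theta]|_\infty\le\eps/4$. Its measure is at least $4^{-d}$. Fix $\theta\in\Theta_0$. For every $z\in\{-k,\dots,k\}^d$, the cell of $[\theta]+\eps z$ has $c(\theta,\cdot)$-mass $\gtrsim k^{-d}$.

Let $K$ be an integer constant, to be chosen, and assume $k\ge2K$. For $v=[\theta]+\eps w$ put
\[
\omega_v=\lambda_w+\one\{|w|_1\le K\}\le2,\qquad b_v=-\omega_v\operatorname{sgn}(w),
\]
where the sign is taken coordinatewise and $\operatorname{sgn}0=0$. For a move from $\theta$, let $\Omega=\sum_{v\in\pth}\omega_v$.

A shortest path is monotone in each coordinate. So a grid step assigned by \eqref{eq:t} to $v$ contributes $\eps\omega_v$ to $\sum_vt_v\T b_v$, except that the first step along each axis may contribute $0$. Every interior point of the path is assigned at least one step, and the two end increments contribute $O(\eps)$. Hence $\sum_v\tau_v\T b_v\ge\eps(\Omega-C)$. Since $\Omega\le2(L+1)$, the error term in Lemma~\ref{lem:move}(b) is $O(\eps\sqrt\Omega)$. Thus
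\[
\sqrt n\cov(A(\theta,\theta'),T_b)\ge\eps(\Omega/2-C'),
\]
with $C'$ independent of $K$. Moreover,
\[
\int c(\theta,\theta')\,\Omega\dd\theta'\gtrsim\sum_w\lambda_w\big(\lambda_w+\one\{|w|_1\le K\}\big)\ge I+K/2,
\]
because $\gamma_U$ has length at least $K$ with probability at least $1/2$. Taking $K$ large gives $\cov(F(\theta),T_b)\gtrsim\eps I/\sqrt n$. As $I\ge1$, we also have $\sum_v|b_v|^2\lesssim I$. By \eqref{eq:holder} and Lemma~\ref{lem:conc}, $\E|F(\theta)|\gtrsim\eps\sqrt{I/n}$ on $\Theta_0$.

Now $F$ is the density of $\pi-\pi\bar P=(\pi-\bar\pi)-(\pi-\bar\pi)\bar P$, so $\|F\|_1\le4\|\bar\pi-\pi\|_\TV$. We conclude that
\begin{equation}\label{eq:local}
\E\|\bar\pi-\pi\|_\TV\gtrsim\eps\sqrt{I/n}.
\end{equation}
If $\sigma\ge\sigma_0$, then $\Gamma\le C(\sigma_0)I$; for $d=1$ this uses $I\asymp k$. This proves the lower bound in (iii).

\medskip
\textit{Step 2: the resistance term, for shared pivots.} By \eqref{eq:local}, we may assume that $\Gamma/I$ exceeds a large constant. Then $d\le2$, $\Gamma$ is large, and $\delta^2\asymp\eps^2\Gamma/n$. For fixed $\theta$ define
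\[
\begin{array}{lll}
d=1:&\psi(x)=\pm x/\eps,&\Lambda(x)=1/\eps,\\[2pt]
d=2:&\psi(x)=-\frac12\log(\sigma^2+|x-\theta|^2),\quad&\Lambda(x)=(\sigma+|x-\theta|)^{-1}.
\end{array}
\]
With the right sign, $\psi(\theta)-\pi(\psi)\ge\Gamma/4$ for $\theta$ in a set of measure at least $1/2$. Fix such a $\theta$. Within sup-distance $2\sigma$ of any $x$ we have $|\nabla\psi|\lesssim\Lambda(x)$ and $|\nabla^2\psi|\lesssim\Lambda(x)/\sigma$. Also $\sigma\Lambda(\theta)\le\Gamma$ and $\|\Lambda\|_2^2\lesssim\eps^{d-2}\Gamma$.

Take $b_v=\nabla\psi(v)$, so that $\sum_v|b_v|^2\lesssim\eps^{-2}\Gamma$. For a move from $x$ to $x'$, Taylor expansion of each increment gives $\sum_v\tau_v\T b_v=D\psi(x,x')+O(\eps\Lambda(x))$. By Lemma~\ref{lem:move}(b),
\[
\sqrt n\cov(A,T_b)=D\psi+g,\qquad|g(x,x')|\lesssim\sigma\Lambda(x)/\sqrt k.
\]
Now take the covariance of \eqref{eq:rep} with $\sqrt n\,T_b$. The term $D\psi$ contributes
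\[
-\{\psi(\theta)-\nu_\theta(\psi)\}-\cE(\psi,G_\theta)=-\{\psi(\theta)-\pi(\psi)\}.
\]
The term $g$ contributes at most a constant times
\[
\sigma k^{-1/2}\{\Lambda(\theta)+\|\Lambda\|_2\,\cE(G_\theta)^{1/2}\}\lesssim\Gamma/\sqrt k .
\]
So $\sqrt n|\cov(u_1(\theta),T_b)|\ge\Gamma/8$ if $k_0$ is large. By \eqref{eq:holder} and Lemma~\ref{lem:conc},
\[
\E|u_1(\theta)|\gtrsim\frac{\Gamma^2/n}{\delta\,\eps^{-2}\Gamma}\asymp\delta .
\]
Hence $\E\|u_1\|_1\gtrsim\delta$. By \eqref{eq:rem}, $\E\|u-u_1\|_1\lesssim\delta/\sqrt k$. Increasing $k_0$ gives $\E\|u\|_1\gtrsim\delta$, which proves (ii).
\end{proof}

\paragraph{Fluctuations of posterior expectations}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
(i) Let $\varphi^*$ solve $\cE(\varphi^*,\chi)=\pi(\varphi\chi)-\pi(\varphi)\pi(\chi)$ for all $\chi\in L^2$. By Lemma~\ref{lem:poinc}, $\|D\varphi^*\|_c\lesssim\|\varphi\|_2/\sigma$. By \eqref{eq:lin},
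\begin{equation}\label{eq:weak}
\bar\pi(\varphi)-\pi(\varphi)=-\tfrac12\langle A,D\varphi^*\rangle_c+\pi\big((u-u_1)\varphi\big).
\end{equation}
The first term has variance $O(\|\varphi\|_2^2/N)$ by Lemma~\ref{lem:conc}, and mean $O(\|\varphi\|_2\,\eps/n)$ by Lemma~\ref{lem:move}(a). For the second term, use \eqref{eq:rem} and $I\lesssim k$.

\medskip
(ii) The hypotheses imply that $N\eps^2n^{-2}(1+\Gamma/k)\to0$. So the last term of \eqref{eq:weak} is negligible, and (i) gives
\begin{equation}\label{eq:equi}
N\,\E\{\bar\pi(\varphi)-\pi(\varphi)\}^2\lesssim\|\varphi\|_2^2 .
\end{equation}
The claimed variance is also continuous in $\varphi\in L^2$. It therefore suffices to treat a set of functions that is dense modulo constants. As $\pi\in C^1$, the function $\psi$ solves the Neumann problem
\[
-\Delta\psi=\varphi-\pi(\varphi)+\nabla\log\pi\cdot\nabla\psi\in L^2,
\]
so its cosine series converges in $H^2$. We may thus assume that $\psi$ is a cosine polynomial and $\varphi=-\pi^{-1}\dv(\pi\nabla\psi)$.

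Here $c=(2\sigma)^{-d}\min\{\pi(\theta),\pi(\theta')\}$ on its support. Put
\[
\varphi_\sigma(\theta)=\frac{6}{\sigma^2\pi(\theta)}\int c(\theta,\theta')D\psi(\theta,\theta')\dd\theta'.
\]
For $|\zeta|_\infty\le\sigma$ we have
\[
\min\{\pi(\theta),\pi(\theta+\zeta)\}=\pi(\theta)+\tfrac12\nabla\pi\cdot\zeta-\tfrac12|\nabla\pi\cdot\zeta|+o(\sigma).
\]
Expanding $\psi$ to second order and discarding terms odd in $\zeta$ shows that $\varphi_\sigma\to\varphi$ in the interior of $\Theta$. The functions $\varphi_\sigma$ are uniformly bounded, because the derivative of $\psi$ normal to a face is $O(\sigma)$ within distance $\sigma$ of that face. So $\varphi_\sigma\to\varphi$ in $L^2$, and by \eqref{eq:equi} we may replace $\varphi$ by $\varphi_\sigma$. For this function $\varphi^*=6\psi/\sigma^2$. It remains to find the limit of $3\sigma^{-2}\sqrt N\langle A,D\psi\rangle_c$.

Write $A=\sum_vt_v\T W_v+A_2$. Since $|\E A_2|\lesssim\sigma\eps/n$ and $|D\psi|\lesssim\sigma$, the mean of the contribution of $A_2$ is $O(\sqrt N\eps/n)=o(1)$; constants may now depend on $\psi$. By \eqref{eq:swap} and \eqref{eq:H}, resampling one draw at $v\in\pth$ changes $A_2$ by $O((\eps/n)(\eps+|\xi|))$. This is $O(\eps^{3/2}/n)$ in $\|\cdot\|_{(2)}$. By Efron--Stein, Minkowski's inequality and \eqref{eq:cong}, the contribution of $A_2$ has variance $O(\eps)=o(1)$.

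The remaining contribution is $\sqrt N\sum_vJ_v\T W_v$, where $J_v=3\sigma^{-2}\iint c\,t_v\,D\psi$. By \eqref{eq:cong0}, $|J_v|\lesssim\eps^d$. Let $v$ be at distance at least $2\sigma$ from $\partial\Theta$. For moves whose path contains $v$, with $\zeta=\theta-\theta'$,
\[
c\,D\psi=(2\sigma)^{-d}\{\pi(v)\nabla\psi(v)\cdot\zeta+o(\sigma)\},
\]
uniformly in $v$. By translation invariance of the paths and pivots,
\[
\int t_v(\theta,\theta-\zeta)\dd\theta=\int_{\text{cell of }v}\sum_{v'}t_{v'}(\theta,\theta-\zeta)\dd\theta=\eps^d\zeta .
\]
The uniform law on $[-\sigma,\sigma]^d$ has covariance $(\sigma^2/3)\mathrm{Id}$. Hence $J_v=\eps^d\{\pi(v)\nabla\psi(v)+o(1)\}$, uniformly over such $v$. The other grid points make up a fraction $O(\sigma)$ of the grid, so
\[
\var\Big(\sqrt N\sum_vJ_v\T W_v\Big)=\eps^{-d}\sum_vJ_v\T\Sigma(v)J_v\longrightarrow\int_\Theta\pi^2\,\nabla\psi\T\Sigma\,\nabla\psi\dd\theta .
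\]
This variable is a sum of $N$ independent centred terms, each $O(N^{-1/2})$, and Lindeberg's theorem completes the proof.
\end{proof}

\end{document}
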